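# Exact Wiener embeddings in data-based time for heavy-tailed random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S_n$ and $V_n^2$ be the sum and the sum of squares of $n$ independent random variables (r.v.'s). Data-based functional central limit theorems say that $S_n$ behaves like a Wiener process $W$ at time $V_n^2$ when the summands are negligible. We show that, for heavy-tailed summands, $S_n=W(V_n^2)$ can hold exactly for all $n$. We find the necessary and sufficient condition for this to happen with stopping times. It is met, for example, by Cauchy and Student $t_2$ r.v.'s with arbitrary unequal scales. We also determine all Lévy processes that have the Dambis–Dubins–Schwarz representation $L=W([L])$. All symmetric stable processes are among them. For symmetric laws with regular tails of any index $\alpha<2$, we obtain a strong approximation whose error is bounded by a constant. Consequently, functional confidence intervals with Wiener critical values remain valid in cases where the central limit theorem fails.

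## Contents

1. Introduction and main results
   - 1.1 Review of invariance principles in data-based time
   - 1.2 Main results: exact and bounded-error embeddings
2. Proofs

References

## 1. Introduction and main results

The behaviour of Student's statistic for heavy-tailed populations is an old concern in statistics. Efron (1969) and Logan, Mallows, Rice and Shepp (1973) found that, under symmetry, its tails stay light even when it is far from normal. In this paper we look for a pathwise counterpart of this phenomenon.

Let $\{Z_i,i\ge1\}$ be independent r.v.'s with a common mean $\mu$, or a common centre $\mu$ if the means do not exist. Put

$$X_i:=Z_i-\mu,\qquad S_n:=\sum_{i=1}^nX_i,\qquad V_n^2:=\sum_{i=1}^nX_i^2 .$$

By the theorem of Dambis (1965) and Dubins and Schwarz (1965), a continuous local martingale is a Wiener process evaluated at its own quadratic variation. We ask whether there can be a standard Wiener process $W$ such that

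$$S_n=W(V_n^2)\quad\text{for all } n\ge1. \tag{1}$$

One would expect (1) to be at best an approximation, which deteriorates as the jumps grow. It turns out that large jumps can make it exact.

### *1.1. Review of invariance principles in data-based time*

*Case of negligible summands*

Partial sums in the time $V_k^2$ were studied by Račkauskas and Suquet (2001) and by Csörgő, Szyszkowicz and Wang (2003). To obtain confidence intervals for $\mu$, Martsynyuk (2009) replaced $V_k^2$ with

$$Q_{k,n}:=\sum_{i=1}^k(Z_i-\overline Z)^2,\qquad \overline Z:=\frac1n\sum_{i=1}^nZ_i .$$

The Student process of that paper jumps to the value $S_k/(nQ_{n,n}/(n-1))^{1/2}$ at time $Q_{k,n}/Q_{n,n}$. It converges to $W$ under Lindeberg's condition. For symmetric $X_i$, it does so if and only if

$$\max_{i\le n}|X_i|/V_n\xrightarrow{P}0. \tag{2}$$

Continuous functionals of this process then give functional asymptotic confidence intervals (FACI's) for $\mu$. Even the convergence of $S_n/V_n$ to $N(0,1)$ requires (2). This was shown by Giné, Götze and Mason (1997) for identically distributed r.v.'s, and by Li, Liu, Shao, Shi and Xu (2026) in general.

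The benchmark for pathwise accuracy is due to Komlós, Major and Tusnády (1975, 1976). For independent identically distributed (i.i.d.) standardized r.v.'s with an exponential moment, they obtain $S_n-W(n)=O(\log n)$ almost surely (a.s.). An error $o(\log n)$ is possible only for normal summands (Bártfai (1966)).

*Case of heavy-tailed summands*

For i.i.d. r.v.'s, Chistyakov and Götze (2004) proved that $S_n/V_n$ has a limit law not concentrated on $\{-1,1\}$ exactly when $X_1$ is attracted, without centering, to a strictly stable law. Csörgő and Hu (2012) gave the functional version. For indices $\alpha<2$ the limits are not Gaussian, and (2) fails.

What is known to remain of the Wiener process is an inequality. For symmetric $X$,

$$\psi(\lambda):=E\exp\left(\lambda X-\lambda^2X^2/2\right)\le1,\qquad\lambda\in\mathbb R. \tag{3}$$

This is the basis of the self-normalized exponential bounds of de la Peña (1999) and de la Peña, Klass and Lai (2004). Exact representations as time-changed Wiener processes also exist, by Skorokhod's embedding and by Monroe (1978). Their time changes, however, are not the observable quadratic variation.

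Relation (1) asks that each increment of $W$ be stopped on the parabola $y^2=t$. This is the critical square-root boundary of Breiman (1967) and Shepp (1967). Our proofs combine its special properties with the criterion of Rost (1971) for stopping distributions.

### *1.2. Main results: exact and bounded-error embeddings*

Throughout, r.v.'s may be redefined on a richer probability space. We say that (1) holds *with stopping times* if $W$ is a Wiener process relative to a filtration in which every $V_n^2$ is a stopping time. Define

$$F(z):=\frac{e^{z/(1+z)}}{\sqrt{1-z^2}}\quad\text{for }|z|<1,\qquad F(z):=0\quad\text{for }|z|\ge1 .$$

*Case of independent random variables*

**Theorem 1.** *Let $\{X_i,i\ge1\}$ be independent r.v.'s. Then (1) can be achieved with stopping times if and only if*

$$EF(X_i/y)\le1\quad\text{for all } y\ne0 \text{ and } i\ge1. \tag{4}$$

Condition (4) is preserved under changes of scale and under mixing of laws. It has a simple sufficient form.

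**Corollary 1.** *Suppose that each $X_i$ has a symmetric density $f_i$ such that $x^3f_i(x)$ is nondecreasing on $(0,\infty)$. Then (1) can be achieved with stopping times.*

This covers Student's laws with at most two degrees of freedom, symmetric Pareto laws of index at most two, and all their scale mixtures. The law and the scale may change arbitrarily with $i$.

Infinite variance is essential. If $W(\tau)^2=\tau$ for a stopping time with $E\tau<\infty$, then the uniformly integrable martingale $W(t\wedge\tau)^2-t\wedge\tau$ vanishes identically, so $\tau=0$.

Under (1), any bound that holds along the path of $W$ holds at the points $(V_k^2,S_k)$. We illustrate this with two confidence intervals. Assume (4), and fix a horizon $T>0$ and $\gamma\in(0,1)$. Let $I$ be a compact preliminary interval for $\mu$, which may depend on the data. Put

$$R_{j,k}:=\max_{m\in I}\sum_{i=j+1}^k(Z_i-m)^2,\qquad \overline Z_{j,k}:=\frac1{k-j}\sum_{i=j+1}^kZ_i,$$

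and $N:=\max\{k\le n:R_{0,k}\le T\}$. If $\mu\in I$, then $V_k^2-V_j^2\le R_{j,k}$.

**Example 1.** Let $P(\sup_{t\le1}|W(t)|>a)=\gamma$. For every $n$, the interval

$$\bigcap_{k=1}^N\left[\overline Z_{0,k}-\frac{a\sqrt T}k,\ \overline Z_{0,k}+\frac{a\sqrt T}k\right] \tag{5}$$

misses $\mu$ with probability at most $\gamma+P(\mu\notin I)$. This is a fixed-horizon, finite-sample counterpart of the supremum FACI of Martsynyuk (2009). For $\gamma=0.05$ we have $a\approx2.24$, while the exponential bound based on (3) requires $a\approx2.72$.

Symmetry alone does not justify Wiener critical values. For random signs, $P(\max_{k\le5}|S_k|\ge5)=1/16$, whereas $P(\sup_{t\le5}|W(t)|\ge5)<0.051$.

**Example 2.** Let $\omega(d):=a\sqrt{d\log(e/d)}$. By Lévy's modulus of continuity, we can choose $a$ so that, with probability at least $1-\gamma$, $|W(t)-W(s)|\le\omega(t-s)$ for all $0\le s<t\le1$. Then the intervals with endpoints

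$$\overline Z_{j,k}\mp\frac{\sqrt T\,\omega(R_{j,k}/T)}{k-j},\qquad0\le j<k\le N,$$

all contain $\mu$ with probability at least $1-\gamma-P(\mu\notin I)$.

*Case of Lévy processes*

Let $L$ be a Lévy process with drift $b$, Gaussian variance $c$ and Lévy measure $\Pi$, the truncation being at 1. Its quadratic variation is $[L](s)=cs+\sum_{r\le s}(\Delta L(r))^2$. For functions with $\varphi(x)=\varphi'(0)x+O(x^2)$ at zero, write

$$\mathcal L\varphi:=b\varphi'(0)+\int\left(\varphi(x)-\varphi'(0)x\mathbb 1_{\{|x|\le1\}}\right)\Pi(dx).$$

The value $+\infty$ is allowed when $\varphi$ is bounded below.

**Theorem 2.** *The representation*

$$L(s)=W([L](s)),\qquad s\ge0, \tag{6}$$

*can be achieved with stopping times $[L](s)$ if and only if*

$$\frac by+\int\left(F\Big(\frac xy\Big)-1-\frac xy\mathbb 1_{\{|x|\le1\}}\right)\Pi(dx)\le0\quad\text{for all }y\neq0. \tag{7}$$

*Case of random variables attracted to a stable law*

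Let $X$ be a r.v. whose i.i.d. copies satisfy, for some constants $b_n>0$,

$$S_n/b_n\xrightarrow{\mathcal D}L(1), \tag{8}$$

where $L$ is a nondegenerate strictly stable process of index $\alpha\in(0,2)$. Put

$$\kappa_\pm:=\log E\exp\left(\pm L(1)-\tfrac12[L](1)\right)=\mathcal L\big(e^{\pm x-x^2/2}-1\big).$$

Since $\cosh x<e^{x^2/2}$ for $x\neq0$, we have $\kappa_\pm<0$ whenever $L$ is symmetric. The next theorem shows that, for stable processes, the analogue of inequality (3) is equivalent to an exact Wiener representation.

**Theorem 3.** *Let $\{X_i,i\ge1\}$ be i.i.d. r.v.'s satisfying (8). The following are equivalent:*

(a) $\kappa_+\le0$ *and* $\kappa_-\le0$;

(b) *$L$ satisfies (6) for some Wiener process $W$;*

(c) *for each $n$, we can define $Z_1,\dots,Z_n$ together with a Wiener process $W_n$ so that*

$$\max_{1\le k\le n}\frac{|S_k-W_n(Q_{k,n})|}{Q_{n,n}^{1/2}}=o_P(1),\qquad n\to\infty.$$

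*When these hold, (6) can be achieved with stopping times.*

No adaptedness is assumed in (b) or (c). Part (c) does not conflict with the necessity of (2). The normalizer $Q_{n,n}$ depends on $W_n$, so $W_n(tQ_{n,n})/Q_{n,n}^{1/2}$ need not be a Wiener process. This is why Examples 1 and 2 use a nonrandom horizon.

If $\alpha\ne1$ and $\Pi$ has density $c_\pm|x|^{-1-\alpha}$ on the two half-lines, then the integral representation of the parabolic cylinder function $D_\alpha$ gives

$$\kappa_\pm=e^{1/4}\,\Gamma(-\alpha)\big(c_\pm D_\alpha(-1)+c_\mp D_\alpha(1)\big).$$

Thus (a) is an explicit bound on the skewness. The same special functions govern the tails in Logan *et al.* (1973).

Our last result reduces the error from $o_P(b_n)$ to a constant. We assume that, outside a compact interval, $X$ has a density $f$ with

$$|x|f(x)=O\big(P(|X|>|x|)\big),\qquad|x|\to\infty. \tag{9}$$

Under (8), this holds whenever $f$ is ultimately monotone in each tail.

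**Theorem 4.** (a) *Let $X$ satisfy (8) and (9). Suppose that $X$ is symmetric or, more generally, that $\kappa_\pm<0$ and $\psi(\lambda)<1$ for all $\lambda\ne0$. Let the $X_i$ be independent and distributed as $\sigma_iX$, with arbitrary constants $\sigma_i>0$. Then there is a Wiener process $W$ such that, a.s.,*

$$|S_n-W(V_n^2)|\le C\max_{i\le n}\sigma_i\quad\text{for all }n\ge1,$$

*where the constant $C$ depends only on the law of $X$.*

(b) *Conversely, let the $X_i$ be i.i.d. copies of any r.v. $X$ with $P(X\ne0)>0$. Suppose that $\sup_n|S_n-W(V_n^2)|\le C$ a.s. for some Wiener process $W$ and some constant $C$. Then $\psi\le1$, and $E|X|^p=\infty$ for every $p>2$.*

Part (a) applies to all symmetric stable laws of index $\alpha<2$, and to a centred normal law with any positive proportion of centred Cauchy contamination. For these laws, the logarithmic barrier of the classical theory is absent in data-based time.

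Part (b) and Theorem 3 show that the thresholds imposed on $\psi$, on $\kappa_\pm$ and on the tail index cannot be moved. We do not decide the boundary cases, apart from those covered by Theorem 1.

## 2. Proofs

Let $p_t$ be the $N(0,t)$ density. The letter $C$ denotes constants that may change from line to line. A randomized stopping time is a stopping time of the usual augmentation of the filtration generated by $W$ and independent uniform r.v.'s known from the start.

For $t>0$, put

$$H(x;t,y):=\frac{p_{t-x^2}(y-x)}{p_t(y)}\mathbb 1_{\{x^2<t\}} .$$

Completing the square gives $H(x;t,y)=M(x;1/t,y/t)$, where, for $u\ge0$,

$$M(x;u,\lambda):=\frac{\mathbb 1_{\{ux^2<1\}}}{\sqrt{1-ux^2}}\exp\left(\frac12-\frac{(1-\lambda x)^2}{2(1-ux^2)}\right). \tag{10}$$

In particular,

$$H(x;y^2,y)=F(x/y),\qquad M(x;0,\lambda)=e^{\lambda x-\lambda^2x^2/2},\qquad M(rx;u,\lambda)=M(x;r^2u,r\lambda).$$

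Mehler's formula for the Hermite polynomials $He_j$ reads

$$M(x;1,\eta)=\sum_{j\ge0}He_j(1)He_j(\eta)\frac{x^j}{j!},\qquad|x|<1. \tag{11}$$

Since $He_2(1)=0$, the expansion of $M$ in $x$ has no quadratic term. Let $\rho:=(u+\lambda^2)^{1/2}$. Scaling and Taylor's formula give $|M-1-\lambda x|\le C|\rho x|^3$ for $|\rho x|\le1/2$. As $M\ge0$, it follows that

$$1+\lambda x-M(x;u,\lambda)\le C\min\left(|\rho x|^3,|\rho x|\right)\quad\text{for all }x. \tag{12}$$

Our first lemma reduces inequalities in the half-plane to inequalities on the parabola.

**Lemma 1.** *For each $t>0$ and $y\in\mathbb R$ there is a r.v. $Y\ne0$ such that*

$$H(x;t,y)=EF(x/Y)\ \text{ for all }x,\qquad E(1/Y)=y/t,\qquad P(|Y|<r)\le Cr^2\ \text{ for all } r>0,$$

*where $C$ depends on $(t,y)$.*

**Proof of Lemma 1.** If $y^2=t$, take $Y=y$. Otherwise, let $W$ be a Brownian bridge from $(0,0)$ to $(t,y)$, with law $P$. Let $t^*$ be the last time $s\le t$ with $W(s)^2=s$, and put $Y:=W(t^*)$. By the law of the iterated logarithm, $t^*>0$ a.s.

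The first identity is trivial if $x=0$ or $x^2\ge t$. For $0<x^2<t$, let $P^x$ be the law of the bridge conditioned on $W(x^2)=x$. For $x^2<s\le t$, its density with respect to $P$ on $\sigma(W(r),s\le r\le t)$ is $H(x;s,W(s))/H(x;t,y)$. Since $t^*$ is a stopping time in reversed time,

$$H(x;t,y)\,P^x(t^*>x^2)=E\left[H(x;t^*,Y);\,t^*>x^2\right]=EF(x/Y).$$

Under $P^x$, the path starts afresh from the point $(x^2,x)$ of the parabola and crosses this smooth curve at once. Hence $P^x(t^*>x^2)=1$, which proves the first identity.

The process $B(u):=uW(1/u)$, $u\ge1/t$, is a Wiener process started from $y/t$. It first meets the parabola $B^2=u$ at time $\zeta:=1/Y^2$, and $B(\zeta)=1/Y$. The martingale $B(u)^2-u$ keeps its sign until $\zeta$, so

$$E\left[|B(r)^2-r|;\,\zeta>r\right]=|y^2/t^2-1/t|,\qquad r\ge1/t .$$

At time $r$, the distance from $B$ to the nearer branch of the parabola is $d\le|B(r)^2-r|/\sqrt r$. On $[r,2r]$, that branch has slope at most $1/(2\sqrt r)$ in absolute value. The conditional probability of avoiding it during $[r,2r]$ is therefore at most $Cd/\sqrt r$. Thus $P(\zeta>2r)\le C/r$, which is the third assertion. In particular $E\zeta^{1/2}<\infty$, so optional stopping gives $EB(\zeta)=y/t$. □

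The next lemma is a space-time case of the theorem of Rost (1971). We include a direct proof.

**Lemma 2.** *Let $t_0\ge0$. Let $\chi$ and $\nu$ be finite measures on $\mathbb R$ of equal mass, with $\nu$ carried by $\{x^2\ge t_0\}$. Suppose that, for all $t>t_0$ and almost all $y$,*

$$(\chi*p_{t-t_0})(y)\ge\int_{x^2<t}p_{t-x^2}(y-x)\,\nu(dx). \tag{13}$$

*Then a Wiener process started at time $t_0$ with distribution $\chi$ has a finite randomized stopping time $\tau\ge t_0$ such that $W(\tau)^2=\tau$ and $W(\tau)$ has distribution $\nu$.*

**Proof of Lemma 2.** We may assume that the mass is one. For $\delta>0$ and $j\ge1$, put $t_j:=t_0+j\delta$ and

$$r_j:=\chi*p_{t_j-t_0}-\int_{x^2<t_{j-1}}p_{t_j-x^2}(\cdot-x)\,\nu(dx),\qquad s_j:=\int_{t_{j-1}\le x^2<t_j}p_{t_j-x^2}(\cdot-x)\,\nu(dx).$$

By (13), $s_j\le r_j$. At time $t_j$, stop a surviving path with probability $(s_j/r_j)(W(t_j))$. By induction, the paths that reach $t_j$ have sub-density $r_j$, and those stopped there have sub-density $s_j$. The resulting time $\tau_\delta$ is finite, because the masses of the $s_j$ add up to one. As $\delta\to0$, the law of $(\tau_\delta,W(\tau_\delta))$ tends to the image of $\nu$ under $x\mapsto(x^2,x)$.

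Let $(W,\tau)$ be a subsequential limit in law of $(W,\tau_\delta)$. Evaluation of a path is continuous, so $(\tau,W(\tau))$ has the required law. For each $t$, the increments of $W$ after $t$ are independent of $(W|_{[t_0,t]},\tau\wedge t)$, since independence passes to weak limits. Hence $P(\tau<t\mid W)$ depends only on $W|_{[t_0,t]}$. Inverting this conditional distribution function at an independent uniform r.v. realizes $\tau$ as a randomized stopping time. □

For a r.v. $X$ we write

$$h(t,y):=EH(X;t,y),\qquad m(u,\lambda):=EM(X;u,\lambda).$$

**Proof of Theorem 1.** Assume (4). By Lemma 1, $h\le1$ everywhere for $X=X_i$. This is (13) with $t_0=0$, with $\chi$ the unit mass at zero, and with $\nu$ the law of $X_i$. Apply Lemma 2 successively for $i=1,2,\dots$, each time to the increments of $W$ after the preceding stopping time and with a fresh uniform r.v. By the strong Markov property, the stopped increments are independent copies of the $X_i$. Their durations are their squares, which gives (1).

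Conversely, let (1) hold with stopping times. Then $X_i^2$ is a stopping time for the Wiener process $W'(t):=W(V_{i-1}^2+t)-S_{i-1}$, and $W'(X_i^2)=X_i$. By the strong Markov property,

$$h(t,y)\,p_t(y)\,dy=P\left(X_i^2<t,\ W'(t)\in dy\right)\le p_t(y)\,dy .$$

By Fatou's lemma, $h(t,\cdot)$ is lower semicontinuous. Hence $h\le1$ everywhere, and $t=y^2$ gives (4). □

**Proof of Corollary 1.** Integrability of $f_i$ forces $x^3f_i(x)\to0$ as $x\downarrow0$. Thus $f_i$ is a mixture of the densities $s^2|x|^{-3}\mathbb 1_{\{|x|\ge s\}}$, $s>0$, and it suffices to check (4) for one of these. Put $r:=s/|y|$. The expectation in (4) vanishes if $r\ge1$. Otherwise it equals

$$A(r):=r^2\int_r^1\frac{F(z)+F(-z)}{z^3}\,dz .$$

From $F'/F=(1+z^2)/((1+z)^2(1-z))$ we get

$$\frac d{dz}\,\frac{F(z)(1+z)^2(1-z)}{z^2}=-\frac{2F(z)}{z^3}.$$

Therefore $A(r)$ is the even part of $F(r)(1+r-r^2-r^3)$. Since $F(r)=1+r+O(r^3)$, it follows that $(A(r)-1)/r^2\to0$ as $r\downarrow0$. By (11) with $\eta=1$, the Taylor coefficients of $F$ are nonnegative. Hence

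$$\frac d{dr}\,\frac{A(r)-1}{r^2}=\frac{2-F(r)-F(-r)}{r^3}\le0,$$

and so $A\le1$. □

Below we use Skorokhod's theorem on random walks (Kallenberg (2002, Theorem 16.14)): if the row sums of an array of rowwise i.i.d. vectors converge in law, then the partial sum processes converge to the corresponding Lévy process in the Skorokhod topology.

**Proof of Theorem 2.** Put $\ell(t,y):=\mathcal L\big(H(\cdot\,;t,y)-1\big)$. Condition (7) says that $\ell(y^2,y)\le0$.

*Necessity.* Let $\phi\ge0$ be smooth with compact support in $(0,\infty)\times\mathbb R$, and put

$$U(r,z):=E\int_0^\infty \phi(r+s,z+W(s))\,ds,\qquad r\ge0.$$

The function $U$ is bounded and smooth with bounded derivatives, and $U_r+\frac12U_{zz}=-\phi$ vanishes at the origin. By (6) and the strong Markov property, $EU([L](s),L(s))\le U(0,0)$. So the generator of the Lévy process $([L],L)$, applied to $U$ at the origin, is nonpositive. Its Gaussian part $c(U_r+\frac12U_{zz})$ vanishes there, and we obtain

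$$0\ge\mathcal L\big(U(x^2,x)-U(0,0)\big)=\iint \phi(t,y)\,\ell(t,y)\,p_t(y)\,dy\,dt .$$

Thus $\ell\le0$ almost everywhere. The function $\ell$ is lower semicontinuous, by dominated convergence for small $x$ and Fatou's lemma for the other $x$. Hence $\ell\le0$ everywhere, and (7) follows.

*Sufficiency.* Assume (7), and take $Y$ from Lemma 1. Then

$$H(x;t,y)-1-\frac{xy}t\mathbb 1_{\{|x|\le1\}}=E\left[F\Big(\frac xY\Big)-1-\frac xY\mathbb 1_{\{|x|\le1\}}\right].$$

By (12) and the tail bound for $Y$, the negative part of the bracket has expectation at most $C\min(x^2,1)$. We may therefore integrate with respect to $\Pi$ and interchange the integrals. This gives $\ell(t,y)=E\ell(Y^2,Y)\le0$.

Put $G_t(y):=-\ell(t,y)p_t(y)\ge0$. The $\Pi$-integral defining $G_t$ converges in $L^1(dy)$, and

$$\widehat G_t(\theta):=\int e^{i\theta y}G_t(y)\,dy=-e^{-\theta^2t/2}\,\mathcal L\left(e^{i\theta x+\theta^2x^2/2}\mathbb 1_{\{x^2<t\}}-1\right). \tag{14}$$

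In particular, $G_t$ has mass $\Pi(x^2\ge t)$. Comparing Fourier transforms, we find that, for $t>\delta>0$,

$$G_\delta*p_{t-\delta}=G_t+\int_{\delta\le x^2<t}p_{t-x^2}(\cdot-x)\,\Pi(dx).$$

So (13) holds with $t_0=\delta$, $\chi=G_\delta\,dy$ and $\nu=\Pi|_{\{x^2\ge\delta\}}$.

Next, (12) gives

$$-\delta\,\ell(\delta,y)\le C\Big(1+\frac{y^2}\delta\Big)^{3/2}\left(|b|\sqrt\delta+\delta\,\Pi(|x|>1)+\int_{|x|\le1}x^2\min\Big(\frac{|x|}{\sqrt\delta},\frac{\sqrt\delta}{|x|}\Big)\Pi(dx)\right).$$

The last factor tends to zero with $\delta$. Since $p_\delta(y)/p_{2\delta}(y)=\sqrt2e^{-y^2/(4\delta)}$, we have $G_\delta\le K_\delta\,p_{2\delta}$ for constants with $\delta K_\delta\to0$. Choose integers $N=N_\delta\ge K_\delta$ with $N\to\infty$ and $2\delta N\to c$.

Define a stopping time $\tau$ as follows. Run $W$ until time $2\delta$. If $W(2\delta)=y$, continue with probability $G_\delta(y)/(Np_{2\delta}(y))$, and stop otherwise. Stop the continued paths by Lemma 2, with time shifted by $\delta$. They end at the points $(x^2+\delta,x)$, $x^2\ge\delta$, with distribution $\Pi(dx)/N$. Consequently,

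$$N\left(Ee^{i\theta W(\tau)+i\vartheta\tau}-1\right)=N\left(e^{2\delta(i\vartheta-\theta^2/2)}-1\right)-e^{2i\delta\vartheta}\widehat G_\delta(\theta)+e^{i\delta\vartheta}\int_{x^2\ge\delta}e^{i\theta x+i\vartheta x^2}\,\Pi(dx).$$

We have $|\widehat G_\delta|\le\Pi(x^2\ge\delta)=o(1/\delta)$. Hence the factors $e^{2i\delta\vartheta}$ and $e^{i\delta\vartheta}$ here, and $e^{-\theta^2\delta/2}$ in (14), may be replaced by one at a cost $o(1)$. The right-hand side therefore tends to

$$c\left(i\vartheta-\theta^2/2\right)+\mathcal L\big(e^{i\theta x+i\vartheta x^2}-1\big),$$

which is the characteristic exponent of $(L,[L])$.

Repeat this stopping rule along $W$, and let $T_\delta(s)$ be the $\lfloor Ns\rfloor$-th stopping time. By Skorokhod's theorem, $(W\circ T_\delta,T_\delta)$ converges in law to $(L,[L])$. Pass to a subsequence along which it converges jointly with $W$. Since $W$ is continuous, the limit satisfies (6).

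For each $t$, the increments of $W$ after $t$ are independent of $(W|_{[0,t]},T_\delta(\cdot)\wedge t)$. In the limit, they are independent of $(W|_{[0,t]},[L](\cdot)\wedge t)$. Thus $W$ is a Wiener process in the right-continuous filtration generated by these pairs, and each $[L](s)$ is a stopping time in it. □

For the remaining theorems we need two lemmas on strictly stable $L$. Put

$$\Lambda(u,\lambda):=\mathcal L\big(M(\cdot\,;u,\lambda)-1\big),\qquad u\ge0.$$

Strict stability means that $\mathcal L(\varphi(r\,\cdot))=r^\alpha\mathcal L\varphi$ for $r>0$. Therefore

$$\Lambda(r^2u,r\lambda)=r^\alpha\Lambda(u,\lambda),\qquad\Lambda(0,\pm1)=\kappa_\pm. \tag{15}$$

We also recall the classical consequences of (8) (cf. Kallenberg (2002, Chapter 15)). We have $b_n\to\infty$ and $b_{n+1}/b_n\to1$. The measures $nP(X/b_n\in\cdot)$ converge weakly to $\Pi$ outside every neighbourhood of zero. Moreover,

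$$nE[X/b_n;|X|\le b_n]\to b,\qquad\lim_{\delta\downarrow0}\limsup_n\,nE[X^2/b_n^2;|X|\le\delta b_n]=0.$$

Hence $nE\varphi(X/b_n)\to\mathcal L\varphi$ for bounded continuous $\varphi$ with $\varphi(x)=\varphi'(0)x+O(x^2)$. Taking $\varphi(x)=e^{i\theta x+i\vartheta x^2}-1$ and using Skorokhod's theorem, we get

$$\left(S_{\lfloor n\cdot\rfloor}/b_n,\ V^2_{\lfloor n\cdot\rfloor}/b_n^2\right)\xrightarrow{\mathcal D}(L,[L])\quad\text{in }D([0,1],\mathbb R^2). \tag{16}$$

**Lemma 3.** *The function $\Lambda$ is finite and continuous on $[0,\infty)\times\mathbb R$. Under (8) and (9),*

$$n\left(m(u/b_n^2,\lambda/b_n)-1\right)\to\Lambda(u,\lambda)$$

*uniformly on compact sets.*

**Proof of Lemma 3.** By (9), for all small $u>0$ and all $0<\delta\le1/2$,

$$E\left[(1-uX^2)^{-1/2};\ 1-\delta<uX^2<1\right]\le C\sqrt\delta\,P\big(X^2>1/(2u)\big). \tag{17}$$

Let $(u_n,\lambda_n)\to(u,\lambda)$ and $M_n:=M(\cdot\,;u_n,\lambda_n)$. By (10), $M_n(x)>K$ implies $1-e/K^2<u_nx^2<1$. So (17) gives, for $K\ge3$,

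$$\limsup_n\,nE\big(M_n(X/b_n)-K\big)_+\le C/K .$$

The functions $M_n\wedge K-1$ are uniformly bounded and equal $\lambda_nx+O(x^2)$ uniformly near zero. They converge locally uniformly off the $\Pi$-null set $\{ux^2=1\}$. By the consequences of (8) recalled above,

$$nE\big(M_n(X/b_n)\wedge K-1\big)\to\mathcal L\big(M(\cdot\,;u,\lambda)\wedge K-1\big).$$

Letting $K\to\infty$, we see that $\Lambda(u,\lambda)$ is finite and that $n(m(u_n/b_n^2,\lambda_n/b_n)-1)\to\Lambda(u,\lambda)$. Convergence along all such sequences implies local uniform convergence and continuity of the limit. Continuity holds for every $L$, because $X=L(1)$ satisfies (8) and (9). □

**Lemma 4.** *If $\kappa_\pm<0$, then $\Lambda<0$ except at the origin. If $\kappa_\pm\le0$, then $\Lambda\le0$.*

**Proof of Lemma 4.** Let $\kappa_\pm<0$ and $g(\eta):=\Lambda(1,\eta)$. By (15), it suffices to show that $g<0$. By (15) and Lemma 3, $g$ is continuous and $|\eta|^{-\alpha}g(\eta)\to\kappa_\pm$ as $\eta\to\pm\infty$.

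For $\eta\ne\pm1$, the function $M(x;1,\eta)$ is smooth in $(x,\eta)$, as it vanishes to infinite order at $x=\pm1$. By (11), $M_{\eta\eta}-\eta M_\eta+xM_x=0$. Strict stability gives $\mathcal L(x\varphi')=\alpha\mathcal L\varphi$ for $\varphi=M-1$. Hence

$$g''-\eta g'+\alpha g=0,\qquad\eta\neq\pm1. \tag{18}$$

We compare $g$ with $q(\eta):=\eta^2-1$, which solves (18) with 2 in place of $\alpha$. The function $w:=p_1\,(g'q-gq')$ satisfies

$$w'=(2-\alpha)\,p_1\,g\,q,\qquad\eta\ne\pm1 .$$

Suppose that $g$ has a zero in $[1,\infty)$, and let $\eta_0$ be the largest one. Then $w(\eta_0+)\le0$ and $w'<0$ on $(\eta_0,\infty)$. But $g$ has polynomial growth, so by the mean value theorem $w\to0$ along a sequence tending to infinity. This is a contradiction. The same argument applies on $(-\infty,-1]$, so $g<0$ for $|\eta|\ge1$.

Suppose next that $g>0$ somewhere, and let $(\eta_1,\eta_2)\subset(-1,1)$ be a maximal interval of positivity. There $q<0$, so $w'<0$. On the other hand, $w(\eta_1)\le0\le w(\eta_2)$, again a contradiction. Thus $g\le0$ on $(-1,1)$. A zero in this interval would be a double zero, and (18) would force $g$ to vanish throughout it. This is impossible, as $g(\pm1)<0$.

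If only $\kappa_\pm\le0$, add to $L$ an independent symmetric $\alpha$-stable process multiplied by $\delta$. Both $\Lambda$ and $\kappa_\pm$ are additive, so the first assertion applies to the sum. Now let $\delta\to0$. □

**Proof of Theorem 3.** We have

$$\max_{k\le n}|Q_{k,n}-V_k^2|\le\frac3n\max_{k\le n}S_k^2=o_P(b_n^2).$$

In view of (16), of $[L](1)>0$ a.s., and of the continuity of Wiener paths, the display in (c) is equivalent to

$$\max_{k\le n}|S_k-W_n(V_k^2)|=o_P(b_n). \tag{19}$$

Note also that $J(x,v,w):=\sup_{s\le1}|x(s)-w(v(s))|$ is continuous on $D([0,1],\mathbb R\times[0,\infty))\times C[0,\infty)$.

Assume (a). The left-hand side of (7) is $\Lambda(1/y^2,1/y)$. So Lemma 4 and Theorem 2 give (b), with stopping times.

Assume (b). Realize (16) with a.s. convergence, and adjoin $W$ according to its conditional law given $(L,[L])|_{[0,1]}$. Continuity of $J$ gives (19) with $W_n(t):=b_nW(t/b_n^2)$. This proves (c).

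Assume (c). Take a subsequential limit in (16) jointly with $W_n(b_n^2\,\cdot)/b_n$. By (19) and the continuity of $J$, we obtain $L=W([L])$ on $[0,1]$. For $\theta\ne0$, the r.v. $\sup_t(\theta W(t)-\theta^2t/2)$ is standard exponential. Hence, for $0<r<1$,

$$E\exp\Big(r\sup_{t\ge0}\big(\theta W(t)-\theta^2t/2\big)\Big)=\frac1{1-r}. \tag{20}$$

Taking $\theta=\pm j^{1/\alpha}$ and using strict stability, we get

$$\Big(E\exp\big(r(\pm L(1)-\tfrac12[L](1))\big)\Big)^j\le\frac1{1-r},\qquad j\ge1.$$

Letting $j\to\infty$ and then $r\uparrow1$ gives (a). □

Under the assumptions of Theorem 4, the inequality $h\le1$ may fail at small times. The next lemma repairs this by a bounded change of the path, which vanishes after a short time.

**Lemma 5.** *Let $\nu$ be a probability law whose function $h$ satisfies $\sup_yh(t,y)<1$ for every $t\ge t_0$, where $t_0>0$. Then there is a constant $K$ with the following property. From a Wiener process $W$ and independent uniform r.v.'s, one can construct a r.v. $X$ with law $\nu$ and a Wiener process $W'$ independent of $X$ such that*

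$$|W(X^2+s)-X-W'(s)|\le K|X|\,\mathbb 1_{\{X^2<t_0,\ X^2+s\le KX^2\}},\qquad s\ge0. \tag{21}$$

**Proof of Lemma 5.** Choose $\delta>0$ with $2\delta^2\le t_0$ and

$$\beta:=\sup_yh(t_0,y)+\sqrt{2e}\,\nu(0<|x|<\delta)<1 .$$

Then choose $K\ge\max(3,t_0/\delta^2)$ such that $\beta/(1-4/K^2)+5/K\le1$.

For $0<x^2<t_0$, put $t_x:=2x^2$ if $|x|<\delta$, and $t_x:=t_0$ otherwise. Thus $x^2<t_x\le\min(t_0,Kx^2)$. Let $e_x$ be the tent function that equals 0 at time 0, equals 1 at time $x^2$, and vanishes from $t_x$ on. Write

$$W=W^x+\xi_xe_x,\qquad\xi_x:=W(x^2)-\frac{x^2}{t_x}W(t_x).$$

The r.v. $\xi_x$ is centred normal with variance $v_x\le x^2$, and it is independent of the process $W^x$. The r.v. $d_x:=x-x^2W(t_x)/t_x$ is a function of $W^x$, and $W(x^2)-x=\xi_x-d_x$. By Bayes' formula, the conditional law of $W^x$ given $W(x^2)=x$ has density

$$H_x:=\frac{p_{v_x}(d_x)}{p_{x^2}(x)}=H(x;t_x,W(t_x))$$

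with respect to its unconditional law. Define

$$\pi_x:=P\big(|\xi_x-d_x|\le K|x|\ \big|\ W^x\big),\qquad q_x:=\frac{H_x}{\pi_x}\mathbb 1_{\{|W(x^2)-x|\le K|x|\}},\qquad q_0:=1 .$$

If $|d_x|\le K|x|/2$, Chebyshev's inequality gives $\pi_x\ge1-4/K^2$. Otherwise, the interval $[d_x-K|x|,d_x+K|x|]$ contains an interval of length $K|x|$ on which $p_{v_x}\ge p_{v_x}(d_x)$. In that case $H_x/\pi_x\le\sqrt{2\pi e}/K<5/K$. In both cases,

$$q_x\le\frac{H_x}{1-4/K^2}+\frac5K .$$

By (10), $H_x\le\sqrt{2e}$ for $0<|x|<\delta$. Our choice of $K$ therefore gives, for every path,

$$\int_{x^2<t_0}q_x\,\nu(dx)\le1 .$$

Given $W$, select a value $X=x$ from the sub-probability measure $q_x\mathbb 1_{\{x^2<t_0\}}\nu(dx)$. With the remaining probability, make no selection. This step uses $W$ only on $[0,t_0]$.

If $x\ne0$ is selected, put

$$\widetilde W:=W^x+d_xe_x=W-(W(x^2)-x)\,e_x,\qquad W'(s):=\widetilde W(x^2+s)-x .$$

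If $x=0$ is selected, put $W':=\widetilde W:=W$. Inequality (21) holds by construction. Since $E(q_x\mid W^x)=H_x$, the measure $q_x\,dP$ is a probability, and under it $\widetilde W$ is a Wiener process conditioned on $\widetilde W(x^2)=x$. So, on the event of a selection, $X$ has distribution $\nu|_{\{x^2<t_0\}}$, and given $X$ the process $W'$ is a Wiener process.

Moreover, $W(t_0)=\widetilde W(t_0)$ has density $p_{t_0-x^2}(\cdot-x)$ under $q_x\,dP$. On the event of no selection, $W(t_0)$ therefore has distribution

$$\chi(dy):=(1-h(t_0,y))\,p_{t_0}(y)\,dy,$$

whose mass is $\nu(x^2\ge t_0)$. For this $\chi$ and the measure $\nu|_{\{x^2\ge t_0\}}$, condition (13) is exactly $h(t,\cdot)\le1$ for $t>t_0$. On this event, take $\tau$ from Lemma 2 and put $X:=W(\tau)$ and $W':=W(\tau+\cdot)-X$. The left-hand side of (21) then vanishes. By the strong Markov property, $W'$ is again a Wiener process given $X$. □

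**Proof of Theorem 4.** (a) If $X$ is symmetric, then $\kappa_\pm<0$ and $\psi(\lambda)=E[\cosh(\lambda X)e^{-\lambda^2X^2/2}]<1$ for $\lambda\ne0$. So it suffices to treat the general case. We first verify the hypothesis of Lemma 5.

For small $\rho=(u+\lambda^2)^{1/2}>0$, choose $n$ with $1\le b_n\rho\le2$. Lemmas 3 and 4 then show that there is a $\rho_0>0$ such that

$$m(u,\lambda)<1\quad\text{whenever }0<u+\lambda^2\le\rho_0^2. \tag{22}$$

The function $\psi=m(0,\cdot)$ is continuous and tends to $P(X=0)<1$ at infinity. Hence $\sup_{|\lambda|\ge\rho_0/2}\psi(\lambda)<1$.

For fixed $x$, (10) shows that $M(x;u,\lambda)\to M(x;0,\lambda)$ uniformly in $\lambda$ as $u\to0$. Using bounded convergence on $\{uX^2\le1/2\}$ and (17) on its complement, we get $m(u,\cdot)\to\psi$ uniformly. By (17), $m(u,\cdot)$ is also continuous for small $u$. Together with (22), this gives $\sup_\lambda m(u,\lambda)<1$ for all small $u>0$. Since $h(t,y)=m(1/t,y/t)$, Lemma 5 applies with some $t_0$ and $K$. By Brownian scaling, it applies to the law of $\sigma_kX$ with $\sigma_k^2t_0$ and the same $K$.

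Start from $W_0:=W$. Apply Lemma 5 to $W_{k-1}$, with fresh uniform r.v.'s, to obtain $X_k$ and $W_k$. By induction, $X_1,\dots,X_k,W_k$ are independent and have the required laws. We have the telescoping identity

$$W(V_n^2)-S_n=\sum_{k=1}^n\left(W_{k-1}(V_n^2-V_{k-1}^2)-X_k-W_k(V_n^2-V_k^2)\right).$$

Put $A:=\sqrt{t_0}\max_{i\le n}\sigma_i$. By (21), the $k$-th term is at most $K|X_k|$ in absolute value. It vanishes unless

$$0<|X_k|\le A\quad\text{and}\quad V_n^2-V_{k-1}^2\le KX_k^2 .$$

For $j\ge0$, consider those of these indices for which $2^{-j-1}A<|X_k|\le2^{-j}A$. The second condition, applied to the earliest of them, bounds the sum of their $X_k^2$ by $K4^{-j}A^2$. So there are at most $4K$ of them. Consequently,

$$|S_n-W(V_n^2)|\le\sum_{j\ge0}4K\cdot K2^{-j}A=8K^2A .$$

(b) By (20), for $\theta\neq0$, $0<r<1$ and all $n$,

$$\Big(Ee^{r(\theta X-\theta^2X^2/2)}\Big)^n=Ee^{r(\theta S_n-\theta^2V_n^2/2)}\le\frac{e^{C|\theta|}}{1-r}.$$

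Letting $n\to\infty$ and then $r\uparrow1$ gives $\psi\le1$.

For the assertion on moments, we may delete the zero summands and assume that $P(X=0)=0$. Let $N:=\min\{k:V_k^2>1\}$, so that $EN<\infty$. For $a>0$ and $T>1$, consider the event

$$B:=\left\{W(t)\ge\sqrt t+a+C\ \text{ for all }1\le t\le T\right\}.$$

On $B\cap\{V_N^2\le T\}$ we have $S_N\ge V_N+a$, and hence $S_{N-1}\ge a$. As $V_{N-1}^2\le1$, the Cauchy–Schwarz inequality gives $N-1\ge a^2$. Therefore, for every $s>0$,

$$P(B)\le P\big(V^2_{\lceil a^2\rceil}\le1\big)+P(V_N^2>T)\le e^s\big(Ee^{-sX^2}\big)^{a^2}+EN\cdot P(X^2>T-1). \tag{23}$$

Let $\zeta:=\inf\{t\ge1:2+W(t)-W(1)=\sqrt t\}$. Then

$$P(B)\ge P\big(W(1)\ge a+C+2\big)\,P(\zeta>T).$$

If $E\zeta$ were finite, Wald's second identity would give $E\zeta=4+E(\zeta-1)$, which is impossible. Thus, for any $0<\delta<1/2$, there are arbitrarily large $T$ with $P(\zeta>T)\ge T^{-1-\delta}$.

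Take $a^2:=\delta\log T$, and choose $s$ so that $Ee^{-sX^2}\le e^{-2/\delta}$. For these large $T$, (23) yields

$$T^{-1-2\delta}\le e^sT^{-2}+EN\cdot P(X^2>T-1).$$

Hence $E|X|^p=\infty$ for $p>2+4\delta$. Since $\delta$ is arbitrary, the proof is complete. □
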